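\documentclass[onecolumn,amsmath,amssymb,aps,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ar}{\alpha_{\mathrm r}}
\newcommand{\rt}{\rho_{\mathrm t}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Order of the resolution transition in deep Hebbian networks with block-structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A deep Hebbian network that stores similar patterns can tell them apart only below a critical load.
For data made of correlated pairs, a mean-field calculation and its numerical solution indicate that
this ability is lost discontinuously. We give a rigorous theory of the transition for data made of
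independent blocks of bounded size with arbitrary internal correlations. The layer-wise recurrence is
exact up to depths exponential in the width, and it has a Lyapunov function that forces every orbit to
converge. For a pair embedded in any such data set we find all fixed points and their stability, and
we show that one explicit number decides the order of the transition. Below a universal overlap
$\rt\approx0.331$ the transition is discontinuous for every data set. Above it the order depends on the
covariance spectrum of the other patterns, and continuous and tricritical transitions both occur.
When all the data is paired with overlap $\rho$, we prove discontinuity for every $\rho$, with a jump
larger than $(1-\rho)/4$, and obtain the asymptotics of the critical load as $\rho\to1$. For
nondegenerate exchangeable blocks of three or more patterns with nonnegative overlap, the transition is
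never continuous.
\end{abstract}

\maketitle

\section{Introduction}

The items of a real data set resemble one another, and a network trained on them must keep similar
items distinct. Independent random patterns cannot pose this problem. Ensembles with built-in
geometry, such as object manifolds, hidden manifolds and simplices \cite{Chung,Goldt,Rotondo}, can pose
it while remaining tractable. Once an effect has been found in one such ensemble, it is important to
know which features of the data are responsible for it.

The layered network of Domany, Meir, and Kinzel (DMK) \cite{DMK,MD,DKM} is a good setting for this
question. Every pattern has a prescribed representation in every layer, and Hebb's rule connects
consecutive layers. For independent patterns the propagation of an input is described by a recurrence
for two numbers, and retrieval ends abruptly at the load $\alpha_0\approx0.269$. Later variants include
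hierarchical patterns \cite{Martins}, sparse representations \cite{Babadi}, and sequence-processing
couplings, for which the recurrence can have cycles \cite{Metz}.

Baroffio, Rotondo, and Gherardi (BRG) \cite{BRG} organized the data of the DMK model in pairs with
overlap $\rho$. Assuming that the cross-talk is Gaussian and that no other pair condenses, they
derived a recurrence for four order parameters. Its numerical study showed convergence to fixed points
and a discontinuous \emph{resolution transition}, beyond which a deep network no longer distinguishes
the members of a pair. Related questions have been studied in recurrent networks. Derrida, Gardner,
and Zippelius \cite{DGZ} found a continuous transition for two correlated patterns in an extremely
diluted network. Toya \emph{et al.} \cite{Toya} analyzed mixed states of hierarchical patterns, and
Stojnic \cite{Stojnic} estimated the capacity for retrieving their ancestors. Callegaris and Kabashima
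\cite{CK} recently derived a dynamical mean-field theory for general blocks of correlated patterns,
observed that the uncondensed blocks act only through their covariance spectrum, and solved the
equations numerically. Probabilistic treatments of Hebbian dynamics over a fixed number of steps go
back to Patrick and Zagrebnov \cite{PZ}. We know of no proof of the picture of Ref.~\cite{BRG}, and of no
criterion for the order of the transition in the layered model.

In this paper we treat the DMK model with arbitrary blocks. We remove both assumptions behind the
recurrence and prove that all its orbits converge. Our main result is a classification of the
resolution transition (Theorems~\ref{th:order} and \ref{th:k}, and Corollary~\ref{cor}). It contains the
discontinuity observed by BRG, now proved for all $\rho$. It also shows that for strongly correlated
pairs this discontinuity is collective: the same pair is resolved continuously if enough of the
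\emph{other} patterns are unpaired.

\section{Layered model with block-structured data}

We first define the network and the disorder, and then state the solution of the model.

\subsection{Definition of the network}

Each layer $l=0,1,\ldots$ has $N$ binary units $S_i^l$. The patterns are grouped in $P$ blocks. At
unit $i$ of layer $l$, the $k_\mu$ patterns of block $\mu$ form a vector
$\xi^l_{i\mu}\in\{-1,1\}^{k_\mu}$. The input $S^0$ is propagated by
\begin{equation}\label{eq:net}
S_i^{l+1}=\sgn\sum_{j=1}^N W^l_{ij}S^l_j,\qquad
W^l_{ij}=\frac1N\sum_{\mu=1}^P\xi^{l+1}_{i\mu}\cdot\xi^l_{j\mu},
\end{equation}
with $\sgn0=1$. We take $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$, and call $\alpha$ the load.

\subsection{Ensembles of structured disorder}

The vectors $\xi^l_{i\mu}$ are independent. The law of $\xi^l_{i\mu}$ depends only on $\mu$, has mean
zero, and has covariance $C_\mu$. Block $1$ is the \emph{focal} block. It has $k$ patterns and a fixed
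law, and $\xi$ denotes a vector with that law. The blocks $\mu\ge2$ form the \emph{background}. Their
laws come from a fixed finite list, each with a positive limiting frequency. Let $K$ bound all block
sizes.

Let $\lambda_1>\dots>\lambda_J>0$ be the distinct nonzero eigenvalues of $C=\bigoplus_{\mu\ge2}C_\mu$.
Their spectral projectors $\Pi_j$ have ranks $(d_j+o(1))P$ with $d_j>0$. We put
\begin{equation}
\tau_p=\sum_jd_j\lambda_j^p,\qquad \Lambda=\tau_4/\tau_2 .
\end{equation}
Since $C$ has unit diagonal, $\tau_2\ge\tau_1$. Log-convexity of $\tau_p$ then gives
$\lambda_1^2\ge\Lambda\ge1$.

As in Ref.~\cite{BRG}, the input is correlated with one block only. Precisely, $S^0$ may depend in any
way on the focal patterns of layer $0$, and these variables are jointly independent of all the other
patterns.

\subsection{Order parameters}

Define the overlaps $M^l_\mu=N^{-1}\sum_iS_i^l\xi^l_{i\mu}\in\mathbb R^{k_\mu}$ and the background
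vector $B^l=(M^l_\mu)_{\mu\ge2}$. Equation~(\ref{eq:net}) becomes
$S_i^{l+1}=\sgn\sum_\mu\xi_{i\mu}^{l+1}\cdot M^l_\mu$. We follow the focal overlaps and one noise
amplitude for each eigenvalue:
\begin{equation}
\hat Q^l=(M_1^l,\hat r^l),\qquad \hat r_j^l=\sqrt{\lambda_j}\,|\Pi_jB^l| .
\end{equation}
Here $|\cdot|$ is the Euclidean norm. The conditional variance of the cross-talk at layer $l+1$ is
$B^l\cdot CB^l=|\hat r^l|^2$.

\subsection{Exact solution in the thermodynamic limit}

Let $g(x)=\erf(x/\sqrt2)$, so that $g'(x)=s_0e^{-x^2/2}$ with $s_0=\sqrt{2/\pi}$. Brackets denote
expectations. For $Q=(m,r)\in\mathbb R^k\times[0,\infty)^J$ with $\sigma=|r|>0$, define $Q'=F(Q)$ by
\begin{equation}\label{eq:F}
m'=\av{\xi\,g(\xi\cdot m/\sigma)},\qquad
r_j'=\lambda_j\sqrt{\alpha d_j+\chi^2r_j^2},\qquad
\chi=\frac1\sigma\av{g'(\xi\cdot m/\sigma)} .
\end{equation}
Put $r_j^0=\lambda_j\sqrt{\alpha d_j}$ and $\sigma^0=|r^0|$. Since $\chi r_j\le s_0<1$, the map $F$
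takes values in the box
$\cK=[-1,1]^k\times\prod_j[r_j^0,\lambda_j\sqrt{\alpha d_j+1}]$.

\begin{theorem}\label{th:rec}
For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $N$, uniformly over
the inputs. With probability at least $1-e^{-cN}$ we have $|\hat r^0-r^0|\le\epsilon$ and
\[
|\hat Q^{l+1}-F(\hat Q^l)|\le\epsilon,\qquad \max_{\mu\ge2}|M^l_\mu|\le\epsilon
\qquad\text{for all }0\le l\le e^{cN}.
\]
\end{theorem}

The proof is given in the Appendix. If $M_1^0\to m^0$ in probability, the theorem shows that at each
fixed depth $\hat Q^l$ converges in probability to $Q^l=F^l(m^0,r^0)$.

\subsection{Pairs and their symmetries}

A \emph{pair} is a block of two patterns with overlap $\rho\in[0,1)$. When the focal block is a pair we
write $m_\pm=m_1\pm m_2$ and $x_\pm=m_\pm/\sigma$. The two patterns agree at a unit with probability
$(1+\rho)/2$, so
\begin{equation}\label{eq:pair}
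m_\pm'=(1\pm\rho)\,g(x_\pm),\qquad \chi=\frac{t_++t_-}2,\qquad
t_\pm=\frac{(1\pm\rho)\,g'(x_\pm)}{\sigma}.
\end{equation}
The signs of $m_+$ and $m_-$ can be reversed independently. We take $m_\pm\ge0$ and count fixed points
up to these symmetries.

In the \emph{BRG ensemble} all blocks are pairs with the same $\rho$, so the eigenvalues are $1\pm\rho$,
each with weight one. Call the corresponding amplitudes $r_\pm$ and set $q_\pm=r_\pm^2/(1\pm\rho)$. The
variables $\Delta_{\rm d}=q_++q_-$ and $\Delta_{\rm c}=\rho(q_+-q_-)$ turn Eq.~(\ref{eq:F}) into
Eqs.~(13)--(16) of Ref.~\cite{BRG}.

In the \emph{partially paired ensemble}, the focal block and a fraction $f$ of the background blocks
are pairs with overlap $\rho$, and the remaining blocks are single patterns. The eigenvalues
$1+\rho,1,1-\rho$ have weights $f,1-f,f$.

\section{Results}

\subsection{Convergence to fixed points}

The recurrence is not the relaxation of a system with symmetric couplings, but it does have an energy.
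With $z$ a standard normal variable independent of $\xi$, define on $\cK$
\begin{equation}
\cE=H-\Phi,\qquad
\Phi(Q)=\av{|\xi\cdot m+\sigma z|},\qquad
H(Q)=\frac{|m|^2}2+\sum_j\int_{r_j^0}^{r_j}\sqrt{\frac{u^2}{\lambda_j^2}-\alpha d_j}\;du .
\end{equation}
A fixed point is called \emph{stable} if all eigenvalues of its Jacobian have modulus less than one.

\begin{theorem}\label{th:lyap}
For every ensemble and load,
\begin{equation}\label{eq:descent}
\cE(Q)-\cE(F(Q))\ge\frac{|F(Q)-Q|^2}{2\lambda_1}\qquad(Q\in\cK),
\end{equation}
and every orbit of $F$ converges to a fixed point. At a fixed point the Jacobian has real nonnegative
eigenvalues. The number of those above one equals the number of negative eigenvalues of $\nabla^2\cE$,
and stability is equivalent to $\nabla^2\cE>0$.
\end{theorem}

\begin{proof}
The function $\Phi$ is convex, because $\sigma z$ has the law of $r\cdot\mathbf z$ for a standard
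normal vector $\mathbf z$. Its derivatives are $\nabla_m\Phi=m'$ and $\partial_{r_j}\Phi=\chi r_j$. The
function $H$ is strongly convex with modulus $1/\lambda_1$, and Eq.~(\ref{eq:F}) says that
\begin{equation}\label{eq:cccp}
\nabla H(Q')=\nabla\Phi(Q).
\end{equation}
Thus $F$ is a concave--convex procedure in the sense of Ref.~\cite{Yuille}, a structure also used for
modern Hopfield networks \cite{Ramsauer}. By Eq.~(\ref{eq:cccp}),
\[
\cE(Q)-\cE(Q')=\big[H(Q)-H(Q')-\nabla H(Q')\cdot(Q-Q')\big]
+\big[\Phi(Q')-\Phi(Q)-\nabla\Phi(Q)\cdot(Q'-Q)\big],
\]
which gives Eq.~(\ref{eq:descent}). Hence every limit point $Q_\infty$ of an orbit is a fixed point.

To see that there is only one, we use the standard \L{}ojasiewicz argument \cite{Absil}. At a fixed
point $r_j>r_j^0$, so $\cE$ is analytic near $Q_\infty$. The \L{}ojasiewicz inequality states that
$|\cE-\cE(Q_\infty)|^{1-a}=O(|\nabla\cE|)$ near $Q_\infty$ for some $a\in(0,1)$. Let
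$e_l=\cE(Q^l)-\cE(Q_\infty)$, which decreases to zero. If some $e_l$ vanishes, the orbit is constant from
then on. Otherwise, for $Q^l$ near $Q_\infty$, Eq.~(\ref{eq:cccp}) gives
$|\nabla\cE(Q^l)|=O(|Q^{l+1}-Q^l|)$, and therefore
\[
e_l^a-e_{l+1}^a\ge a\,e_l^{a-1}(e_l-e_{l+1})\ge c\,|Q^{l+1}-Q^l|
\]
with $c>0$. Summing shows that an orbit which comes close enough to $Q_\infty$ stays nearby and has
finite length.

Finally, the Jacobian at a fixed point is $(\nabla^2H)^{-1}\nabla^2\Phi$. It is similar to the positive
semidefinite matrix $I-(\nabla^2H)^{-1/2}\,\nabla^2\cE\,(\nabla^2H)^{-1/2}$.
\end{proof}

At a fixed point we have $\chi\lambda_1<1$ and
\begin{equation}\label{eq:noise}
r_j^2=\frac{\alpha d_j\lambda_j^2}{1-\chi^2\lambda_j^2},\qquad
\sigma^2=\alpha R(\chi),\qquad R(\chi)=\sum_j\frac{d_j\lambda_j^2}{1-\chi^2\lambda_j^2}.
\end{equation}
The response of the noise to $\chi$ is measured by
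\begin{equation}\label{eq:kappa}
\kappa=\frac{\chi R'(\chi)}{2R(\chi)}
=\sum_j\frac{r_j^2}{\sigma^2}\,\frac{\chi^2\lambda_j^2}{1-\chi^2\lambda_j^2}
\ \ge\ \frac{\chi^2\Lambda}{1-\chi^2\Lambda}.
\end{equation}
To check the inequality, let $y=(1-\chi^2\lambda_j^2)^{-1}$ and let $\mathrm E$ be the average over $j$
with weights $d_j\lambda_j^2/\tau_2$. Then
$1+\kappa=\mathrm Ey^2/\mathrm Ey\ge\mathrm Ey\ge(1-\chi^2\Lambda)^{-1}$ by Jensen's inequality.
Equality holds for a background of single patterns, where $\Lambda=1$.

\subsection{Bifurcation diagram of a pair}

Let the focal block be a pair, in any background. The analysis rests on three functions of $x>0$,
\begin{equation}
s=\frac{g(x)}x,\qquad\theta=\frac{xg'(x)}{g(x)},\qquad n=\frac{x^2}{1-\theta}-1 .
\end{equation}
The function $s$ decreases from $s_0$ to $0$, and $0<\theta<1$. A dot will denote $d/d\log s$.

\begin{lemma}\label{lem}
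With $\omega=(n-2)/(1-\theta)$, we have
\[
\dot\theta=n\theta,\qquad \dot n=(n+1)(\omega-n),\qquad \omega\ge6/5 .
\]
In particular $n\ge2$, and both $\theta$ and $n\theta$ decrease strictly to zero as $x$ grows. As
functions of $s$, $\theta$ and $n$ extend analytically through $s_0$, where $\theta=1$ and $n=2$.
\end{lemma}

\begin{proof}
The two identities follow from $d\log s/d\log x=\theta-1$ and $d\log\theta/d\log x=1-x^2-\theta$. Next,
$1/\theta=\sum_{i\ge0}x^{2i}/(2i+1)!!$, and $(2i+1)!!\ge3\cdot5^{i-1}$ for $i\ge1$. For $x^2<5$ this
gives $1/\theta-1\le5x^2/(15-3x^2)$. In terms of $\eta=1-\theta$ this reads $x^2(5-2\eta)\ge15\eta$,
which is also obviously true for $x^2\ge5$. Hence
\[
n+1\ge\frac{15}{5-2\eta}\ge3+\frac65\eta,
\]
that is, $\omega\ge6/5$. The derivative of $n\theta$ with respect to $\log s$ is
$\theta[(n+1)\omega-n]>0$. The last statement holds because $s$, $\theta$ and $n$ are analytic in $x^2$,
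with $s=s_0(1-x^2/6+\cdots)$ and $\theta=1-x^2/3+\cdots$.
\end{proof}

We parameterize fixed points by $\sigma$. Put $\sigma_\pm=(1\pm\rho)s_0$, and call the sign $\pm$
\emph{active} if $m_\pm>0$. For an active sign, Eq.~(\ref{eq:pair}) reads $\sigma=(1\pm\rho)s(x_\pm)$. This
requires $\sigma<\sigma_\pm$ and determines $x_\pm$. Thus
\begin{equation}
(t_\pm,n_\pm)=
\begin{cases}
\big(\theta(x_\pm),\,n(x_\pm)\big)&\text{for an active sign},\\
(\sigma_\pm/\sigma,\,-1)&\text{for an inactive sign},
\end{cases}
\qquad\quad
\bar n=\frac{t_+n_++t_-n_-}{t_++t_-},
\end{equation}
where we have also defined $n_\pm$ and $\bar n$. There are four branches: \emph{resolved} (both signs
active), \emph{symmetric} (only $+$), \emph{antisymmetric} (only $-$), and \emph{null}. On each branch
$\chi$ is a function of $\sigma$. By Eq.~(\ref{eq:noise}), the fixed points are the solutions of
\begin{equation}\label{eq:A}
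\alpha=A(\sigma):=\frac{\sigma^2}{R(\chi(\sigma))},
\end{equation}
with the convention that $A=0$ where $\chi\lambda_1\ge1$.

\begin{theorem}\label{th:bif}
On each branch the set $\{A>0\}$ is an interval, possibly empty. On this interval $A'$ has the sign of
$1-\kappa\bar n$ and vanishes at most once, at a nondegenerate maximum. Each branch therefore carries at
most two fixed points at any load. The number of Jacobian eigenvalues above one is
\[
\mathbf 1\{A'<0\}+\mathbf 1\{t_+>1\}+\mathbf 1\{t_->1\},
\]
and a fixed point is stable if and only if $A'>0$, $t_+<1$ and $t_-<1$.
\end{theorem}

\begin{proof}
Along a branch, the dot is $d/d\log\sigma$. For either sign we have
\[
\dot t_\pm=n_\pm t_\pm,\qquad \ddot t_\pm-\dot t_\pm\ge t_\pm\Big(\frac65-\frac45n_\pm\Big).
\]
For an active sign this follows from Lemma~\ref{lem}, and for an inactive sign it holds with equality.
Thus $\dot\chi=\bar n\chi$ and
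\begin{equation}\label{eq:convex}
\frac{\sigma^2}{2\chi^2}\,\frac{d^2(\chi^2)}{d\sigma^2}
=\bar n^2+\frac{\ddot\chi-\dot\chi}{\chi}\ \ge\ \bar n^2-\frac45\bar n+\frac65>0 .
\end{equation}
So $\chi^2$ is convex in $\sigma$, and $\{\chi\lambda_1<1\}$ is an interval. The function $U=\sqrt R$ is
the Euclidean norm of a vector whose entries are positive, convex and increasing in $\chi^2$. It is
therefore convex in $\chi^2$, with positive derivative. By Eq.~(\ref{eq:convex}), $U''>0$ as a function
of $\sigma$. Now
\begin{equation}\label{eq:Aprime}
A'=\frac{2\sigma}{U^3}(U-\sigma U'),\qquad U-\sigma U'=U(1-\kappa\bar n),\qquad
(U-\sigma U')'=-\sigma U''<0 ,
\end{equation}
which proves the statements about $A$.

For stability we evaluate $\nabla^2\cE$ at a fixed point, on a variation with components $u_\pm$ along
$m_\pm$ and $w_j$ along $r_j$. Let $v=r\cdot w/\sigma$ be the variation of $\sigma$. Direct
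differentiation gives
\[
\nabla^2H=\frac{u_+^2+u_-^2}2+\sum_j\frac{w_j^2}{\chi\lambda_j^2},\qquad
\nabla^2\Phi=\frac12\sum_\pm t_\pm(u_\pm-x_\pm v)^2+\chi(|w|^2-v^2).
\]
The form $\sum_j(\chi^{-1}\lambda_j^{-2}-\chi)w_j^2$ is positive definite. By the Cauchy--Schwarz
inequality and Eq.~(\ref{eq:kappa}), its minimum at fixed $v$ is $\chi v^2/\kappa$. Completing the square
in $u_\pm$ leaves a square with coefficient $(1-t_\pm)/2$ and the term $-t_\pm(n_\pm+1)v^2/2$, for
active and inactive signs alike. The total coefficient of $v^2$ is
\[
\chi/\kappa+\chi-\chi(\bar n+1)=\chi(1-\kappa\bar n)/\kappa .
\]
Hence $\nabla^2\cE$ is congruent to a diagonal form with $J-1$ positive entries and the entries
$1-t_+$, $1-t_-$ and $1-\kappa\bar n$. Theorem~\ref{th:lyap} completes the proof.
\end{proof}

The antisymmetric branch has $t_+>1$ and is never stable. The resolved branch meets the symmetric one
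at $\sigma=\sigma_-$. If $A(\sigma_-)>0$, this is the pitchfork bifurcation seen in Ref.~\cite{BRG}.

\subsection{Order of the resolution transition}

For any focal block, let $\delta(\alpha)$ be the supremum of $\max_{a,b}|m_a-m_b|$ over the stable
fixed points, with $\delta=0$ if there are none. The resolution load is
$\ar=\sup\{\alpha:\delta(\alpha)>0\}$. The transition is \emph{continuous} if $\delta(\alpha)\to0$ as
$\alpha\uparrow\ar$, and \emph{discontinuous} otherwise.

For a pair, the order is decided at the end point $\sigma=\sigma_-$ of the resolved branch. Let
$\theta_{\rm p}$ and $n_{\rm p}$ be the values of $\theta$ and $n$ at the point where
$s=s_0(1-\rho)/(1+\rho)$. At the end point $\chi$ equals $\chi_{\rm p}=(1+\theta_{\rm p})/2$, and
$\kappa\bar n$ equals
\begin{equation}\label{eq:Gamma}
\Gamma=\kappa(\chi_{\rm p})\,\frac{2+n_{\rm p}\theta_{\rm p}}{1+\theta_{\rm p}} .
\end{equation}
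We set $\Gamma=\infty$ if $\chi_{\rm p}\lambda_1\ge1$. The background enters only through the function
$\kappa$.

\begin{theorem}\label{th:order}
Consider a pair with overlap $\rho\in[0,1)$ in any background. Then $\ar$ is the maximum of $A$ over the
resolved branch, end point included, and $\ar>0$. For each $\alpha<\ar$ there is exactly one stable
fixed point with $m_->0$, and for $\alpha\ge\ar$ there is none. As $\alpha\uparrow\ar$,
\[
\delta(\alpha)\ \asymp\
\begin{cases}
1&\text{if }\Gamma>1,\\
(\ar-\alpha)^{1/4}&\text{if }\Gamma=1,\\
(\ar-\alpha)^{1/2}&\text{if }\Gamma<1,
\end{cases}
\]
where $\asymp$ means that the ratio stays between positive constants. In the last two cases
$\ar=\frac2\pi(1-\rho)^2/R(\chi_{\rm p})$.
\end{theorem}

\begin{proof}
On the resolved branch $t_\pm<1$, and $\chi\to0$ as $\sigma\to0$. Thus $A$ is positive for small
$\sigma$ and tends to zero with it. By Theorem~\ref{th:bif}, $A$ has a unique maximum point
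$\sigma_{\rm r}\in(0,\sigma_-]$, and the stable part of the branch is $0<\sigma<\sigma_{\rm r}$. On this
part $\delta=(1-\rho)g(x_-)$, which is comparable to $(\sigma_--\sigma)^{1/2}$.

If $\Gamma>1$, then either $A(\sigma_-)=0$ or $A'(\sigma_-)<0$. Hence $\sigma_{\rm r}<\sigma_-$, and
$\delta$ has a positive limit. If $\Gamma\le1$, then $\sigma_{\rm r}=\sigma_-$. By Lemma~\ref{lem},
Eqs.~(\ref{eq:convex}) and (\ref{eq:Aprime}) remain valid at this point. So $\ar-A(\sigma)$ is comparable
to $\sigma_--\sigma$ if $\Gamma<1$, and to $(\sigma_--\sigma)^2$ if $\Gamma=1$.
\end{proof}

For a background of single patterns, $\kappa=\chi^2/(1-\chi^2)$ and $\Gamma$ becomes
\begin{equation}
\Gamma_0(\rho)=\frac{(1+\theta_{\rm p})(2+n_{\rm p}\theta_{\rm p})}{4-(1+\theta_{\rm p})^2}.
\end{equation}
By Lemma~\ref{lem}, $\Gamma_0$ decreases strictly from $\infty$ to $2/3$ as $\rho$ goes from $0$ to $1$.
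We define $\rt$ as the unique solution of $\Gamma_0(\rt)=1$. Numerically, $\rt\approx0.331$.

\begin{corollary}\label{cor}
Let the focal block be a pair with overlap $\rho\in[0,1)$.
\begin{enumerate}
\item[(a)] If $\rho<\rt$, the transition is discontinuous in every background.
\item[(b)] If $\Lambda\ge4/3$, the transition is discontinuous for every $\rho$.
\item[(c)] In the BRG ensemble the transition is discontinuous for every $\rho$, and
$\lim_{\alpha\uparrow\ar}\delta(\alpha)>(1-\rho)/4$.
\item[(d)] In the partially paired ensemble with $\rho>\rt$, there is a unique tricritical fraction
$f_{\rm t}(\rho)\in(0,1)$. The transition is continuous with exponent $1/2$ for $f<f_{\rm t}$, continuous
with exponent $1/4$ at $f=f_{\rm t}$, and discontinuous for $f>f_{\rm t}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Equation~(\ref{eq:kappa}) and $\Lambda\ge1$ give $\Gamma\ge\Gamma_0(\rho)>1$.

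(b) On the resolved branch $\bar n\ge2$. By Eq.~(\ref{eq:kappa}), any point of it with
\begin{equation}\label{eq:suff}
(t_++t_-)^2\Lambda>4/3
\end{equation}
has either $A=0$ or $\kappa\bar n>1$. At the end point $t_-=1$ and $t_+>0$, so Eq.~(\ref{eq:suff}) holds.

(c) We show that Eq.~(\ref{eq:suff}) holds whenever $0\le x_-\le1/3$. In this range $n\ge2$ gives
$t_-\ge1-x_-^2/3>0.962$, and $s(x_-)\ge s_0(1-x_-^2/6)>0.783$. Since $s(x)\le1/x$, it follows that
\[
x_+\le\frac{1+\rho}{0.783\,(1-\rho)} .
\]
If $x_+\le X$, then $t_+\ge\theta(X)\ge Xg'(X)$. Also $\Lambda=\rho^2+5-4/(1+\rho^2)$ increases with
$\rho$. Three cases cover all overlaps:
\[
\begin{array}{c|c|c|c|c}
\rho&X&t_+\ge&\Lambda\ge&(t_++t_-)^2\Lambda\ge\\ \hline
{[0,\,0.2]}&2&0.21&1&1.37\\
{[0.2,\,0.31]}&2.43&0.10&1.19&1.34\\
{[0.31,\,1)}&-&0&1.446&1.338
\end{array}
\]
Thus $x_->1/3$ at $\sigma_{\rm r}$. The jump exceeds $(1-\rho)g(1/3)>(1-\rho)/4$.

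(d) Since $\dot\theta=n\theta\ge2\theta$, the ratio $\theta/s^2$ increases with $s$. On the resolved
branch, including its end point, this gives $t_+\le t_-(1-\rho)^2/(1+\rho)^2$, and hence
\begin{equation}\label{eq:chibound}
(1+\rho)\chi\le\frac{1+\rho^2}{1+\rho}\,t_- .
\end{equation}
In particular $(1+\rho)\chi_{\rm p}<1$, so $\Gamma$ is finite for all $f\in[0,1]$. It is a ratio of two
positive affine functions of $f$. It is less than one at $f=0$ because $\rho>\rt$, and greater than one
at $f=1$ by (c). So it is strictly increasing and crosses one exactly once.
\end{proof}

Parts (a) and (d) together show that $\rt$ is the sharp threshold below which the order does not depend
on the rest of the data.

\subsection{Blocks of three or more patterns}

Let now $k\ge3$, and let the law of $\xi$ be invariant under permutations, with overlap
$\av{\xi_a\xi_b}=\rho\ge0$ for $a\ne b$. Put $\Sigma=\sum_a\xi_a$. We call the law \emph{nondegenerate} if
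$0<|\Sigma|<k$ has positive probability. This holds for independent noisy copies of a common ancestor
\cite{Toya,CK}, and for every law with $k$ odd and $\rho<1$.

\begin{theorem}\label{th:k}
Consider such a nondegenerate block in any background. For each $\alpha_1>0$ there is $\delta_0>0$ such
that every stable fixed point at a load $\alpha\ge\alpha_1$ either has all $m_a$ equal or satisfies
$\max_{a,b}|m_a-m_b|\ge\delta_0$. Moreover $\ar<\infty$, and the transition is discontinuous whenever
$\ar>0$. One has $\ar>0$ if $(k-1)\rho<1$.
\end{theorem}

The mechanism is Landau's cubic invariant, whose role in equivariant bifurcation theory is described in
Ref.~\cite{IG}. The point here is that its coefficient cannot vanish at a bifurcation.

\begin{proof}
At a fixed point,
$|m|^2=\av{\xi\cdot m\;g(\xi\cdot m/\sigma)}\le ks_0|m|^2/\sigma$. If $m\ne0$, then
$\alpha\tau_2\le\sigma^2\le k^2s_0^2$, so $\ar<\infty$. For $\alpha\ge\alpha_1$, these bounds and
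Eq.~(\ref{eq:noise}) also show that $\sigma$ lies in a compact subset of $(0,\infty)$ and that
$\chi\le\chi_0$ for some $\chi_0<1$.

Suppose that no $\delta_0$ exists. Then there are stable fixed points with $m=m_0\mathbf 1+v$, where
$v\perp\mathbf 1$ and $0<|v|\to0$. We pass to a subsequence along which $m_0$, $\sigma$ and $e=v/|v|$
converge. By Theorem~\ref{th:lyap}, $v$ is a critical point with positive Hessian of the restriction of
$\cE$ to the directions $v\perp\mathbf 1$. By permutation symmetry, this restriction has the Taylor
expansion
\[
\text{const}+\frac{c_2}2|v|^2+\frac{c_3}6\sum_av_a^3+O(|v|^4).
\]
The coefficients are continuous in $(m_0,\sigma)$, and the expansion can be differentiated twice with
uniform errors. Criticality gives $c_2=O(|v|)$, so we may also assume that $c_2/|v|\to c$.

The limit of $m_0$ is not zero, since otherwise the limit of $c_2$ would be
$1-(1-\rho)\chi\ge1-\chi_0>0$. To compute $c_3$, take the vector $u\perp\mathbf 1$ with $u_1=k-1$ and all
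other entries equal to $-1$. Given $\Sigma$, the variable $\xi_1=\pm1$ has mean $\Sigma/k$, so
$\av{(\xi\cdot u)^3\,|\,\Sigma}=-2\Sigma(k^2-\Sigma^2)$. Using $g''(x)=-xg'(x)$, we obtain
\[
c_3\sum_au_a^3=-\frac{2m_0}{\sigma^3}\av{\Sigma^2(k^2-\Sigma^2)\,g'(m_0\Sigma/\sigma)} .
\]
By nondegeneracy, the limit of $c_3$ is not zero.

In the limit, criticality says that $ce_a+c_3e_a^2/2$ does not depend on $a$. Positivity of the Hessian
says that $\sum_a(c+c_3e_a)w_a^2\ge0$ for all $w\perp\mathbf 1$. Since $e$ is not a constant vector, its
entries take exactly two values, placed symmetrically about $-c/c_3$. Thus $c+c_3e_a=\pm\gamma$ for
some $\gamma>0$, and both signs occur. Relabel the patterns so that $a=1$ has the minus sign. For $w=u$
the sum is at most $\gamma[(k-1)-(k-1)^2]<0$, a contradiction.

Finally, let $(k-1)\rho<1$ and $m^*=(1,\rho,\ldots,\rho)$. On a small closed ball around $m^*$, the
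product $\xi_1(\xi\cdot m)$ is bounded below by a positive constant. On this ball times
$\prod_j[r_j^0,2r_j^0]$, both $F-(m^*,r^0)$ and the Jacobian of $F$ are exponentially small in
$1/\alpha$. For small $\alpha$, the map is therefore a contraction of this set into itself, and $\ar>0$.
\end{proof}

\subsection{Critical loads of the BRG ensemble}

We return to the ensemble in which all blocks are pairs. The DMK capacity is
$\alpha_0=\max_x[s(x)^2-g'(x)^2]$. Let $\alpha_{\rm c}(\rho)$ be the supremum of $A$ on the symmetric branch.

\begin{proposition}
The load $\ar(\rho)$ is strictly decreasing on $[0,1)$, and $\alpha_{\rm c}(\rho)$ is strictly
increasing, so their graphs cross at most once. Moreover
\[
\frac{\alpha_0(1-\rho)^2}{2(1+\rho^2)}\ \le\ \ar(\rho)\ \le\
\frac{(1-\rho)^2}{(1+\rho)^2}\,\max_x\Big[s(x)^2-\frac{(1+\rho)^2}4\,g'(x)^2\Big].
\]
In particular $\ar(\rho)\sim\frac14\alpha_0(1-\rho)^2$ as $\rho\to1$.
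\end{proposition}

\begin{proof}
On the resolved branch, at fixed $\sigma$,
\[
2\,\partial_\rho\chi=\frac{n_-t_-}{1-\rho}-\frac{n_+t_+}{1+\rho}\ge0,
\]
by Lemma~\ref{lem} and $x_-\le x_+$. The function $R$ increases with $\chi$. It also increases strictly
with $\rho$, because $\lambda^2/(1-\chi^2\lambda^2)$ is strictly convex in $\lambda$. So $A$ decreases
strictly wherever it is positive, while its domain shrinks.

On the symmetric branch, evaluate $s$ and $\theta$ at $x_+$, and put $q=(1-\rho)/(1+\rho)$ and
$y=(1+\rho)\chi=\frac12[(1+\rho)\theta+(1-\rho)s_0/s]$. Then, for $y<1$,
\[
A=s^2\Big[\frac1{1-y^2}+\frac{q^2}{1-q^2y^2}\Big]^{-1}.
\]
At fixed $x_+$, both $q$ and $y$ decrease strictly with $\rho$. At $\rho=0$ we have
$y=1-x_+^2/12+O(x_+^4)$, so $A$ is positive somewhere. Since $A$ tends to zero at both ends of the range
of $x_+$, its supremum is attained and increases strictly.

For the bounds, write $\sigma=(1-\rho)s(x_-)$ and note that $s\theta=g'$. Equation~(\ref{eq:chibound})
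gives $R\le2(1+\rho^2)/(1-t_-^2)$. Keeping only the larger eigenvalue and using $\chi\ge t_-/2$ gives
$R\ge(1+\rho)^2/[1-(1+\rho)^2t_-^2/4]$. Substitute in Eq.~(\ref{eq:A}) and maximize over $x_-$.
\end{proof}

\subsection{Attraction basins and finite width}

The load $\ar$ was defined through fixed points. We now show that it is the resolution threshold of the
network itself. This requires an argument, because the initial noise is $r^0$ and cannot be tuned to
that of a fixed point.

\begin{theorem}\label{th:net}
Consider a pair in any background, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] Let $\alpha<\ar$, and mark with a star the quantities at the stable resolved fixed point.
Suppose that $M_1^0\to m^0$ in probability, with $m^0_\pm/\sigma^0\ge x_\pm^*$. This holds in particular
when the input is the first pattern of the pair. Then $Q^l\to Q^*$. Moreover there are $L_0$ and $c>0$
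such that, with probability tending to one, $|\hat Q^l-Q^*|\le\epsilon$ for all $L_0\le l\le e^{cN}$.
\item[(b)] Let $\alpha>\ar$. There are $L_0$ and $c>0$, independent of the input, such that for large
$N$, with probability at least $1-e^{-cN}$, the two focal overlaps differ by at most $\epsilon$ for all
$L_0\le l\le e^{cN}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For integers $p\ge0$ put $a_p=\sigma^{-2}\sum_j\lambda_j^{2p}r_j^2$ and $b_p=a_p/a_p^*$, so that
$b_0=1$. Put also $G=\sigma\chi=\frac12\sum_\pm(1\pm\rho)g'(x_\pm)$. We claim that two properties are
preserved by $F$:
\[
x_\pm\ge x_\pm^*,\qquad b_p\text{ is nonincreasing in }p .
\]
Equation~(\ref{eq:F}) gives $\sigma'^2a_p'=\alpha\tau_{2p+2}+G^2a_{p+1}$. Subtracting this from the same
identity at $Q^*$, we find
\begin{equation}\label{eq:compare}
\sigma_*^2-\sigma'^2\,b_p'=\frac{a^*_{p+1}}{a^*_p}\,\big(G_*^2-G^2b_{p+1}\big).
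\end{equation}
The two properties imply $G\le G_*$ and $b_{p+1}\le1$. Both factors on the right are then nonnegative
and nondecreasing in $p$, the first by the Cauchy--Schwarz inequality. Hence $b_p'$ is nonincreasing,
and the case $p=0$ gives $\sigma'\le\sigma_*$. Since $m_\pm'\ge m_\pm^*$ by Eq.~(\ref{eq:pair}), we get
$x_\pm'\ge x^*_\pm$, as claimed.

The initial noise $r^0$ satisfies Eq.~(\ref{eq:compare}) with $G=0$. So it has the second property, and
$\sigma^0\le\sigma_*$. The first pattern has $m_\pm^0=1\pm\rho\ge m_\pm^*$, and therefore meets the
hypothesis. By Theorem~\ref{th:lyap}, the orbit converges to a fixed point. This point is resolved and has
$\sigma\le\sigma_*$, so it is $Q^*$ by Theorem~\ref{th:bif}.

In a suitable norm, $F$ is a contraction on a small ball around $Q^*$. We take the ball within distance
$\epsilon$ of $Q^*$, and choose $L_0$ so that $Q^{L_0}$ is in its interior. By Theorem~\ref{th:rec} with
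small enough accuracy, $\hat Q^{L_0}$ lies in the ball with probability tending to one, and the
one-step errors cannot take $\hat Q^l$ out of it before layer $e^{cN}$.

(b) Every fixed point has $\sigma>\sigma_-$. Indeed, if $\sigma\le\sigma_-$, an inactive sign has
$t_\pm\ge1$. Then $\chi$ is at least its value on the resolved branch at the same $\sigma$, and
Eq.~(\ref{eq:A}) gives $\alpha\le\ar$.

There are finitely many fixed points, so we can choose $\sigma_1>\sigma_-$ such that the compact set
$\cK\cap\{\sigma\le\sigma_1\}$ contains none. By Eq.~(\ref{eq:descent}), the number of visits of an orbit
to this set is bounded, uniformly over orbits. Equation~(\ref{eq:pair}) gives
$|m_-'|\le(\sigma_-/\sigma)|m_-|$, and $\sigma\ge\sigma^0$ on $\cK$. Hence
$|m_-^l|=O\big((\sigma_-/\sigma_1)^l\big)$, uniformly in the initial point. Choose $L_0$ so that
$|m_-^{L_0}|\le\epsilon/2$ for every orbit. By Theorem~\ref{th:rec} and the uniform continuity of $F$ near
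$\cK$, the point $\hat Q^l$ is within $\epsilon/4$ of $F^{L_0}(\hat Q^{l-L_0})$ for all
$L_0\le l\le e^{cN}$, with the stated probability.
\end{proof}

The depth in (a) is optimal up to the value of $c$. In each layer the two focal patterns coincide with
probability $[(1+\rho)/2]^N$, and their overlaps with the state are then equal.

\section{Discussion}

The number $\Gamma$ is the gain of a feedback loop. When the state begins to favor one member of a pair,
fewer units sit near zero field and the susceptibility $\chi$ falls. Less cross-talk is then passed on
to the next layer, which makes the preference easier to sustain. The factor $\bar n$ measures how $\chi$
responds to the noise, and $\kappa$ measures how the noise responds to $\chi$. The transition is
discontinuous exactly when their product exceeds one at the pitchfork. In the extremely diluted
network of Ref.~\cite{DGZ} the cross-talk does not depend on the state, so there is no such loop, in
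agreement with the continuous transition found there.

Correlations in the background strengthen the loop by creating large eigenvalues of $C$. The
discontinuity observed in Ref.~\cite{BRG} therefore has two origins. For $\rho<\rt$ it would be present in
any data set. For $\rho>\rt$ it is caused by the structure of the patterns that the input does not
resemble. Blocks of three or more exchangeable patterns behave differently, because a cubic term rules
out a continuous transition whatever the feedback.

Two questions remain open. For $k\ge3$ we have determined the order of the transition but not the full
bifurcation diagram, and Refs.~\cite{Toya,CK} suggest that several symmetric branches may coexist. Also,
Theorem~\ref{th:lyap} uses the fact that all layers have the same statistics, so it does not cover the
layer-dependent overlaps proposed in Ref.~\cite{BRG}.

\appendix*
\section{Proof of the recurrence equations}

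We prove Theorem~\ref{th:rec}. Constants in $O(\cdot)$ depend only on $\alpha$ and the ensemble. For a
background vector we write $\|B\|_3=(\sum_{\mu\ge2}|M_\mu|^3)^{1/3}$. Let $\cK_1$ be the box obtained from
$\cK$ by halving the lower bound and doubling the upper bound of each $r_j$.

Given the layers up to $l$, the units of layer $l+1$ are independent and identically distributed. Let
$\zeta=(\xi_\mu)_{\mu\ge2}$ denote the background vector at one unit. It lies in the range of $C$, and
hence so does $B$. For any random variable $Y$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:bessel}
|\av{\zeta Y}|^2\le\lambda_1\av{Y^2}.
\end{equation}

\emph{Fluctuations.}
Let the pairs $(\zeta_i,S_i)$, $i\le N$, be independent, where $S_i=\pm1$ may depend on $\zeta_i$. Put
$B'=N^{-1}\sum_iS_i\zeta_i$, $\bar B=\av{B'}$ and $Z=B'-\bar B$. We claim that for each $\eta\in(0,1)$ and
large $N$, outside an event of probability $e^{-c_\eta N}$ with $c_\eta>0$,
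\begin{equation}\label{eq:fluct}
|\Pi_jB'|^2=|\Pi_j\bar B|^2+\alpha d_j\lambda_j+O(\eta)\quad(j\le J),\qquad \|Z\|_3=O(\eta^{1/3}).
\end{equation}

Let $Y_i=\Pi_j(S_i\zeta_i-\av{S_i\zeta_i})$. We have $|Y_i|^2\le c_0N$ for a constant $c_0$. By
Eq.~(\ref{eq:bessel}), $\av{|Y_i|^2}=\lambda_j\operatorname{rank}\Pi_j+O(1)$. Symmetrization, followed by
Hoeffding's lemma in each block, gives
\begin{equation}\label{eq:subg}
\av{e^{w\cdot Y_i}}\le\av{\cosh(2\Pi_jw\cdot\zeta_i)}\le e^{2K|w|^2}.
\end{equation}
Put $T_p=\sum_{i\le p}Y_i$. Then $|T_p|^2=\sum_{i\le p}|Y_i|^2+2D_p$, where
$D_p=\sum_{i\le p}T_{i-1}\cdot Y_i$. Let $\tilde D_p$ be the same sum, restricted to the terms with
$|T_{i-1}|^2\le(c_0+2)N^2$. Successive conditioning and Eq.~(\ref{eq:subg}) give
$\langle e^{u\tilde D_p}\rangle\le e^{2K(c_0+2)N^3u^2}$ for real $u$. Hence
\[
\mathrm{Prob}\Big[\max_{p\le N}|\tilde D_p|>\eta N^2\Big]\le2N\,e^{-\eta^2N/[8K(c_0+2)]}.
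\]
Outside this event, induction on $p$ shows that $|T_p|^2\le(c_0+2)N^2$ and $D_p=\tilde D_p$ for all $p$.

By Hoeffding's inequality, $N^{-2}\sum_i|Y_i|^2=\alpha d_j\lambda_j+O(\eta)$. By Eqs.~(\ref{eq:bessel}) and
(\ref{eq:subg}), $|\bar B\cdot T_N|/N\le\eta$. Both hold up to exponentially small probability. Since
$\Pi_jZ=T_N/N$, the first part of Eq.~(\ref{eq:fluct}) follows, together with $|Z|=O(1)$. Hoeffding's
inequality and a union bound also give $\max_\mu|Z_\mu|\le\eta$. The second part follows from
$\|Z\|_3^3\le|Z|^2\max_\mu|Z_\mu|$.

\emph{Conditional means.}
Condition on the layers up to $l$. Suppose that $\hat Q^l=(m,r)\in\cK_1$ and that $\beta=\|B\|_3$ is
small. Then $|B|=O(1)$, and $\sigma$ is bounded above and below by positive constants. The field on a
unit of the next layer is $h=\xi\cdot m+\zeta\cdot B$, and $\bar B=\av{\zeta\sgn h}$.

The Berry--Esseen theorem \cite{Feller} states that the distribution function of a sum of independent
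centered variables $X_\mu$, of total variance $\sigma^2$, differs from the normal one with that variance
by at most an absolute constant times $\sigma^{-3}\sum_\mu\av{|X_\mu|^3}$. For $\zeta\cdot B$ this is
$O(\beta^3)$. Therefore
\begin{equation}\label{eq:mmean}
\av{\xi\sgn h}=m'+O(\beta^3).
\end{equation}

Let $e=\bar B-\chi CB$. We bound $e$ in two ways. First, removing block $\mu$ from $h$ changes the
variance by $O(|M_\mu|^2)$. Conditioning on $\xi$ and $\xi_\mu$, we get
\[
\bar B_\mu=\av{\xi_\mu\,g\Big(\frac{\xi\cdot m+\xi_\mu\cdot M_\mu}\sigma\Big)}+O(\beta^3+|M_\mu|^2).
\]
A Taylor expansion in $M_\mu$, with $\av{\xi_\mu}=0$, gives
\begin{equation}\label{eq:einf}
|e_\mu|=O(\beta^3+|M_\mu|^2)=O(\beta^2).
\end{equation}

Second, smooth the sign by $\psi(h)=g(h/\nu)$, where $0<\nu<1$. The function $(\sgn-\psi)^2$ has bounded
total variation and integral $O(\nu)$, and $\psi'$ has total variation $O(1/\nu)$. The Berry--Esseen
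bound thus gives
\[
\av{(\sgn h-\psi(h))^2}=O(\nu+\beta^3),\qquad \av{\psi'(h)}=\chi+O(\nu^2+\beta^3/\nu).
\]
For the second estimate we used that the Gaussian average of $\psi'$ is $\chi$ evaluated at variance
$\sigma^2+\nu^2$. A Taylor expansion in block $\mu$ gives
$\av{\xi_\mu\psi(h)}=\av{\psi'(h)}C_\mu M_\mu+O(|M_\mu|^2/\nu^2)$, and
$(\sum_\mu|M_\mu|^4)^{1/2}\le\beta^2$. Combining these estimates with Eq.~(\ref{eq:bessel}) and choosing
$\nu=\beta^{4/5}$, we obtain
\begin{equation}\label{eq:e2}
|e|=O\Big(\sqrt{\nu+\beta^3}+\frac{\beta^2}{\nu^2}+\nu^2+\frac{\beta^3}\nu\Big)=O(\beta^{2/5}).
\end{equation}

Equations~(\ref{eq:einf}) and (\ref{eq:e2}) together give a bound of higher order than $\beta$:
\[
\|e\|_3^3=O\Big(\sum_\mu(\beta^3+|M_\mu|^2)\,|e_\mu|^2\Big)
=O\big(\beta^3|e|^2+|B|^2\beta^4\big)=O(\beta^{19/5}).
\]
Since $C$ is block diagonal, we conclude that
\begin{equation}\label{eq:B3}
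\|\bar B\|_3\le\chi\lambda_1\beta+O(\beta^{19/15}).
\end{equation}

\emph{Induction on the layers.}
The factor $\chi\lambda_1$ in Eq.~(\ref{eq:B3}) can exceed one during a transient. However, the noise
amplitude $r_1$ grows by a larger factor. Indeed, Eq.~(\ref{eq:F}) and $\chi r_1<1$ give
\begin{equation}\label{eq:gamma}
\chi\lambda_1r_1\le\gamma\,r_1',\qquad \gamma=(1+\alpha d_1)^{-1/2}<1 .
\end{equation}
Fix a small $b>0$ and put $\eta=b^6$. Call layer $l$ \emph{good} if $\hat Q^l\in\cK_1$ and
$\|B^l\|_3\le b\,\hat r^l_1$.

At layer $0$, apply Eq.~(\ref{eq:fluct}) conditionally on the input, with $\bar B=0$. Up to exponentially
small probability, this gives $\hat r^0=r^0+O(\eta)$ and $\|B^0\|_3=O(b^2)$. So layer $0$ is good if $b$ is
small.

Suppose that layer $l$ is good. Apply Eq.~(\ref{eq:fluct}) to layer $l+1$, and Hoeffding's inequality to
$M_1^{l+1}$. Outside an event of conditional probability $e^{-c'N}$, where $c'>0$ depends on $b$ but not
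on $l$, Eqs.~(\ref{eq:mmean}) and (\ref{eq:e2}) give
\[
|\hat Q^{l+1}-F(\hat Q^l)|=O(b^{2/5}).
\]
Equations~(\ref{eq:B3}) and (\ref{eq:gamma}) then give
\[
\|B^{l+1}\|_3\le\gamma\,b\,\hat r_1^{l+1}+O(b^{19/15}).
\]
Because $F$ takes values in $\cK$ and $\gamma<1$, layer $l+1$ is good if $b$ is small enough. On good
layers, $\max_{\mu\ge2}|M^l_\mu|=O(b)$. We finally choose $b$ small in terms of $\epsilon$ and take a union
bound over $e^{cN}$ layers, with $c$ sufficiently small. This proves Theorem~\ref{th:rec}. \qed

\end{document}
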